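\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\dF}{\delta_{\mathrm F}}
\newcommand{\dD}{\delta_{\mathrm D}}
\newcommand{\Lwc}{L_{\mathrm{wc}}}
\newcommand{\Lav}{L_{\mathrm{av}}}
\newcommand{\LH}{L_{\mathrm H}}
\newcommand{\Lblk}{L_{\mathrm{blk}}}
\newcommand{\Lsw}{L_{\mathrm{sw}}}
\allowdisplaybreaks

\begin{document}

\title{The High Probability Latency of Quantum Quickest Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite horizon quickest change detection is studied for a stream of quantum systems, with constraints on the probabilities of false alarm and late detection. For every pair of full-rank states, the minimum latency under the worst pre-change history is determined to first order. It is given by a single-letter formula in the $\alpha$-$z$ R\'enyi divergences, and it is approached by detectors that do not know the horizon. For classical observations, the latency equals the sample size of a single hypothesis test to first order. This equality is shown to fail for every noncommuting pair once the late detection probability decays polynomially in the horizon. The latency is then larger by a factor of at most $3/2$, and the constant $3/2$ is sharp. Both statements also hold when the pre-change history is averaged. Block measurements, which are known to be asymptotically optimal for the expected delay, are in general not optimal for the latency.
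\end{abstract}

\section{Introduction}

In quickest change detection (QCD), a stream of observations switches from one law to another at an unknown time, and an alarm must follow the switch quickly while rarely preceding it \cite{TNB}. The usual measure of speed is the expected delay \cite{Lorden}.

Huang and Veeravalli \cite{HV24,HV25} proposed a criterion for applications that need a guarantee in probability. Over a horizon $T$, the false alarm probability must be at most $\dF$, and the alarm must arrive within $d$ steps of the change with probability at least $1-\dD$. The smallest such $d$ is the \emph{latency}. They proved that its optimal order is $\log T$, with upper and lower bounds whose constants differ, and suggested that ignorance of $T$ explains the difference. In the learning problems that motivate the criterion, $\dF$ and $\dD$ are negative powers of $T$.

There is a natural benchmark: the number of observations that a \emph{single} hypothesis test needs to achieve error probabilities $\dF/T$ and $\dD$. With classical data, this test can be run on every sliding window. With quantum data it cannot, because the windows overlap and measuring one of them disturbs the next. The expected delay does not register this obstacle. Fanizza, Hirche and Calsamiglia \cite{FHC} showed that measuring disjoint blocks and running a cumulative sum test on the outcomes attains the rate of the quantum Stein lemma; see also \cite{Grootveld}.

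We show that the latency does register it. Our main result is the exact first-order latency under the worst pre-change history, over all detectors with arbitrary quantum memory. When $\dD$ decays polynomially, it equals the benchmark if and only if the two states commute. It exceeds the benchmark by at most $50\%$, and this figure cannot be lowered. Ignorance of the horizon costs nothing to first order. For the latency averaged over the history, as defined in \cite{HV24}, we prove the same strict gap and the same sharp factor $3/2$. We obtain its exact value only on part of the parameter range.

We are not aware of earlier results on this quantum problem. For classical data and fixed $\dD$, the first-order latency is governed by the Kullback--Leibler divergence; see, e.g., \cite{BR}. Offline quantum change-point estimation is treated in \cite{Sentis}. The benchmark is given by the quantum Hoeffding bound \cite{Hayashi07,Nagaoka,ANSV}, and exponents below that bound are known in composite testing with a fixed sample size \cite{MSW,HF}. The $\alpha$-$z$ divergences \cite{AD} have an operational meaning in the conversion of pairs of flat states \cite{VTH}. Our proofs borrow the Schur--Weyl reduction of Hayashi \cite{Hayashi01}, the pairs of eigenvectors of Nussbaum and Szko{\l}a \cite{NS}, quadratic variational formulas of the kind in \cite{AndersonDuffin,Kosaki}, and the choice of a window with few false alarms from \cite{Lai,HV24}.

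Section~\ref{sec:form} formulates the problem. Section~\ref{sec:det} constructs and analyzes the detector, and Section~\ref{sec:low} proves the matching lower bound. Section~\ref{sec:comp} compares the answer with a single test and with block measurements. Section~\ref{sec:con} concludes, and three lemmas are proved in the appendices.

\section{High Probability Latency for Quantum Sources}\label{sec:form}

Let $\rho\ne\sigma$ be positive definite density matrices on $\mathbb C^k$. Systems arrive one at a time, independently, in state $\rho$ before the change-point $\nu\in\mathbb N$ and in state $\sigma$ from $\nu$ onward. At each step the detector applies an arbitrary quantum instrument to its memory and the new system, and either continues or raises the alarm. Let $\tau$ be the alarm time. Every detector defines operators $M_n$ on the first $n$ systems with
\begin{equation}\label{eq:causal}
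M_0=1,\qquad 0\le M_n\le M_{n-1}\otimes I,
\end{equation}
such that $\Pr(\tau>n)=\Tr(M_n\omega)$ on input $\omega$. Conversely, every positive definite sequence satisfying \eqref{eq:causal} is realized by using the contraction $M_n^{1/2}(M_{n-1}\otimes I)^{-1/2}$ as the Kraus operator for continuing.

We write $\Pr_\nu$ for the law of $\tau$ with change-point $\nu$, and $\Pr_\infty$ when there is no change. We write $\Pr_{\nu,\omega}$ when the first $\nu-1$ systems are instead in a joint state $\omega$. The \emph{worst-case latency} $d^*_{\mathrm{wc}}(T,\dF,\dD)$ is the value of
\begin{equation}\label{eq:QCD}
\begin{split}
&\underset{\text{detector}}{\text{minimize}}\quad d\\
&\text{s.t.}\quad \Pr_\infty(\tau\le T)\le\dF,\\
&\qquad\ \sup_\omega\Pr_{\nu,\omega}(\tau\ge\nu+d)\le\dD\quad\forall\,\nu\in\{1,\dots,T-d\}.
\end{split}
\end{equation}
For classical data, the supremum over $\omega$ is Lorden's essential supremum over the pre-change observations. The delay bound in \cite[Theorem 2]{HV24} holds in this form, since its proof uses only post-change observations. Replacing the supremum by $\Pr_\nu(\tau\ge\nu+d)$ defines the \emph{averaged latency} $d^*_{\mathrm{av}}\le d^*_{\mathrm{wc}}$.

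Logarithms are natural. Let $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$, and let $\hat D=\Tr\rho\log(\rho^{1/2}\sigma^{-1}\rho^{1/2})$. It is known that $D(\rho\|\sigma)\le\hat D$ \cite{HP}. For $\alpha,\beta\ge0$ with $\alpha+\beta>0$, and $z>0$, define
\begin{equation}\label{eq:psi}
\psi(\alpha,\beta,z)=-(\alpha+\beta)\log\Tr\Big[\big(\rho^{\frac{\alpha}{2z}}\sigma^{\frac\beta z}\rho^{\frac{\alpha}{2z}}\big)^{\frac{z}{\alpha+\beta}}\Big].
\end{equation}
When $\alpha+\beta=1$, this is $1-\alpha$ times the $\alpha$-$z$ R\'enyi divergence. Its basic properties are listed in Lemma~\ref{lem:psi} in Appendix~\ref{app:psi}. The latency will be expressed through the following function of $x,y\ge0$:
\begin{equation}\label{eq:L}
\Lwc(x,y)=\inf_{p,q,r,s>0}\frac{(q+r)x+(p+s)y}{\min\big\{\psi(q+r,p+s,r+s),\ \psi(q+r,p,r+s)+\psi(q,s,s)\big\}}.
\end{equation}
We denote the denominator by $\Psi(p,q,r,s)$. We define $\Lav(x,y)$ by the same formula with $\psi(q+r,p,r+s)$ replaced by $p\hat D$.

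By Lemma~\ref{lem:psi}, $\Lav\le\Lwc$, and $\Lwc$ is positive away from the origin. As an infimum of nonnegative linear functions, $\Lwc$ is homogeneous, nondecreasing, concave and upper semicontinuous. It is therefore continuous on the segment $x+y=1$, and hence on the quadrant.

\section{Performance of the Resolvent Detector}\label{sec:det}

The detector works on blocks. By Lemma~\ref{lem:block} in Appendix~\ref{app:block}, a block of $\ell$ systems can be compressed to dimension $N\le(\ell+1)^{k^2}$, so that $\rho^{\otimes\ell}$ and $\sigma^{\otimes\ell}$ become states $A$ and $B$ from which they can be recovered. Fix orthonormal eigenbases $(u_i)$ of $A$ and $(v_j)$ of $B$. A \emph{letter} is a pair $(i,j)$ with $\langle u_i|v_j\rangle\ne0$. It has three nonnegative costs,
\[
f=-\log\langle u_i|A|u_i\rangle,\qquad g=-\log\langle v_j|B|v_j\rangle,\qquad c=-\log|\langle u_i|v_j\rangle|^2 .
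\]
Lemma~\ref{lem:block} also shows that
\begin{equation}\label{eq:letters}
\ell\psi(\alpha,\beta,z)\le\min_{\text{letters}}(\alpha f+\beta g+zc)\le\ell\psi(\alpha,\beta,z)+(\alpha+\beta+2z)\log N.
\end{equation}

Fix an integer $w\ge2$, let $R=2w(w+2)$, and let $\gamma\ge w$ be a constant chosen below. For each block index $n\in\mathbb N$, put
\begin{gather*}
h_n=\frac1w\Big(\gamma+\log\frac{n}{\dF\dD}\Big),\qquad x_n=\log\frac n{\dF}+h_n,\qquad y_n=\log\frac1{\dD}+h_n,\\
\ell_n=\big\lfloor \Lwc(x_{n+R},y_{n+R})/w\big\rfloor+1 .
\end{gather*}
Block $n$ consists of $\ell_n$ consecutive systems. All four sequences are nondecreasing, $h_n\ge1$, and $x_n,y_n\in[h_n,(w+1)h_n]$.

A \emph{path} on a set of blocks assigns a letter to each of them. We write $f(U)$, $g(U)$ and $c(U)$ for its total costs over a set $U$. Intervals of block indices are always intersected with $\mathbb N$. Let $W_n=(n-w,n]$ and $J_n=(n-R,n]$. Given a path, call an index $n\ge w$ \emph{urgent} if $g(W_n)<y_n$. Call an index $n$ \emph{marked} if at least one of the following holds:
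\begin{itemize}
\item[(M1)] $f(J_n)\ge x_n$;
\item[(M2)] $n\ge w$, $(f+c)(W_n)\ge x_n$, and no index in $(n-w,n)$ is urgent.
\end{itemize}
Whether $n$ is marked depends only on the letters in $J_n$, and a marked $n$ satisfies $(f+c)(J_n)\ge x_n$. For $m\ge w$, let $\kappa_m$ be the indicator that no index in $J_m$ is marked.

Informally, each overlap between eigenvectors must be charged either to false alarms or to late detections. A mark certifies that the false alarm budget can absorb it, and $\kappa_m$ selects the remaining paths. The precise statement is Lemma~\ref{lem:marks} in Appendix~\ref{app:marks}: if $\kappa_m=1$, then
\begin{align}
g(W_m)+c(J_m)&\ge y_m,\label{eq:A}\\
g(W_m)+(f+c)(J_n\cup J_m)&\ge x_n+y_m\quad\text{for every marked }n.\label{eq:B}
\end{align}

A path cannot be observed, since it refers to two incompatible bases. We use paths only to define operators. Let $u_{\mathbf i}$ and $v_{\mathbf j}$ denote tensor products of eigenvectors. For a real function $\phi$ of the path on $U$, define
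\[
[\phi]=\sum_{(\mathbf i,\mathbf j)}\phi(\mathbf i,\mathbf j)\,\langle u_{\mathbf i}|v_{\mathbf j}\rangle\,|u_{\mathbf i}\rangle\langle v_{\mathbf j}| .
\]
Then $[1]=I$, so enlarging $U$ merely tensors $[\phi]$ with an identity. Let $A_U$ and $B_U$ be the tensor products of the compressed states over $U$. Let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ be the Hilbert--Schmidt and operator norms. Taking matrix entries between $u_{\mathbf i}$ and $v_{\mathbf j}$ gives, for $W\subseteq U$,
\begin{equation}\label{eq:HS}
\big\|A_U^{1/2}[\phi]B_W^{1/2}\big\|_2^2=\sum_{\text{paths on }U}\phi^2e^{-(f+c)(U)-g(W)} .
\end{equation}
Neither side changes when $U$ is enlarged, because $\sum_{\text{letters}}e^{-f-c}=1$.

The \emph{resolvent detector} $\tau_w$ compresses each block and may raise the alarm only at the end of a block. Its operator for surviving $n$ blocks is
\begin{equation}\label{eq:det}
M^{(n)}=\Big(I+\sum_{m=w}^nZ_mZ_m^\dagger\Big)^{-1},\qquad Z_m=e^{y_m/2}\,[1-\kappa_m]\,B_{W_m}^{1/2}.
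\end{equation}
The operator $Z_m$ acts only on the blocks in $(m-2R,m]$, and inversion reverses the operator order. Hence \eqref{eq:causal} holds and the detector is realizable. Its definition does not involve $T$.

It remains to choose $\gamma$. The number $P_m=(\ell_{m+R}+1)^{8k^2R}$ bounds both the number of paths on, and the dimension of, any set of blocks in $(m-3R,m+R]$. It is at most a polynomial in $h_m$ that depends only on $(\rho,\sigma,w)$. Thus, for a constant $C'$ with the same dependence,
\[
P_m^2e^{-h_m}\le C'e^{-h_m/2}\le C'e^{-\gamma/(2w)}m^{-1/(2w)}.
\]
We fix $\gamma=\gamma(\rho,\sigma,w)$ so large that
\begin{equation}\label{eq:gamma}
17R^2\sum_{m\ge1}\frac{P_m^2e^{-h_m}}{m}\le1\qquad\text{and}\qquad 2P_m^2e^{-h_m}\le1\quad\forall\, m.
\end{equation}

\begin{theorem}[Resolvent Detector: False Alarm Probability]\label{thm:FA}
For all $w\ge2$ and $\dF,\dD\in(0,1)$, we have $\Pr_\infty(\tau_w<\infty)\le\dF$.
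\end{theorem}

\begin{proof}
First, we bound the operator norm by the Hilbert--Schmidt norm on the blocks in $(m-2R,m]$. By \eqref{eq:A},
\begin{equation}\label{eq:small}
\big\|[\kappa_m]B_{W_m}^{1/2}\big\|_\infty^2\le\sum_{\text{paths on }(m-2R,m]}\kappa_m e^{-c(J_m)-g(W_m)}\le P_me^{-y_m}.
\end{equation}

Next, if $\Gamma\ge0$ and $M=(I+\Gamma)^{-1}$, then every operator $K$ satisfies
\[
I-M\le(I-K)(I-K)^\dagger+K\Gamma K^\dagger ,
\]
because the difference of the two sides is $(K-M)(I+\Gamma)(K-M)^\dagger$. Fix a number of blocks $n_1$, write $\mathbf A=A_{[1,n_1]}$, and let $\Phi$ be the indicator that no index in $[1,n_1]$ is marked. The choice $K=[\Phi]$ gives
\begin{equation}\label{eq:FA1}
\Tr\mathbf A\big(I-M^{(n_1)}\big)\le\big\|\mathbf A^{1/2}[1-\Phi]\big\|_2^2+\sum_{m=w}^{n_1}\big\|\mathbf A^{1/2}[\Phi]Z_m\big\|_2^2 .
\end{equation}
By \eqref{eq:HS} and a union bound over the marked index, the first term is at most $\sum_mP_me^{-x_m}$.

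Now fix $m$, and call $n\le n_1$ \emph{near} if $m-2R<n<m+R$. A near $n$ has $m\le2Rn$, so $e^{-x_n}\le4R^2e^{-x_m}$. Write $\Phi=\Phi'\Phi''$, where $\Phi'$ excludes marks at near indices and $\Phi''$ excludes marks at the others. The function $\Phi''$ does not involve the blocks on which $Z_m$ acts. Hence the $(\mathbf i,\mathbf j)$ entry of $\mathbf A^{1/2}[\Phi]Z_m$ is $\Phi''\in\{0,1\}$ times that of $\mathbf A^{1/2}[\Phi']Z_m$. Therefore
\begin{align*}
\big\|\mathbf A^{1/2}[\Phi]Z_m\big\|_2^2&\le\big\|\mathbf A^{1/2}[\Phi']Z_m\big\|_2^2\\
&\overset{(a)}{\le}2e^{y_m}\big\|\mathbf A^{1/2}[\Phi'-\kappa_m]B_{W_m}^{1/2}\big\|_2^2\\
&\qquad+2e^{y_m}\big\|\mathbf A^{1/2}[1-\Phi']\big\|_2^2\,\big\|[\kappa_m]B_{W_m}^{1/2}\big\|_\infty^2\\
&\overset{(b)}{\le}8R^2P_me^{-x_m}+8R^2P_m^2e^{-x_m}.
\end{align*}
Step $(a)$ uses the identity $[\Phi'][1-\kappa_m]=[\Phi'-\kappa_m]+[1-\Phi'][\kappa_m]$. Step $(b)$ applies \eqref{eq:HS} on $(m-3R,m+R)\cap[1,n_1]$, as follows. Since $\Phi'\le\kappa_m$, a path contributes to the first term only if $\kappa_m=1$ and a near index $n$ is marked. By \eqref{eq:B}, its weight is then at most $e^{-x_n-y_m}$. In the second term, a path with $\Phi'=0$ has weight at most $e^{-x_n}$ for some near $n$, and the last factor is bounded by \eqref{eq:small}.

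The right side of \eqref{eq:FA1} is thus at most $17R^2\sum_mP_m^2e^{-x_m}$, which is at most $\dF$ by \eqref{eq:gamma}. Letting $n_1\to\infty$ completes the proof.
\end{proof}

\begin{theorem}[High Probability Latency of the Resolvent Detector]\label{thm:up}
For every $\eta>0$ there are $w$ and $C$, depending only on $(\rho,\sigma,\eta)$, with the following property. For all $T\in\mathbb N$ and $\dF,\dD\in(0,1)$, the detector $\tau_w$ satisfies the constraints in \eqref{eq:QCD} with some
\[
d\le(1+\eta)\,\Lwc\Big(\log\frac T{\dF},\ \log\frac1{\dD}\Big)+C .
\]
\end{theorem}

\begin{proof}
The least squares identity $\langle\xi|(I+ZZ^\dagger)^{-1}|\xi\rangle=\min_\zeta(\|\xi-Z\zeta\|^2+\|\zeta\|^2)$, with $\zeta=e^{-y_m/2}B_{W_m}^{-1/2}\xi$, gives
\[
M^{(m)}\le(I+Z_mZ_m^\dagger)^{-1}\le[\kappa_m]^\dagger[\kappa_m]+e^{-y_m}B_{W_m}^{-1}.
\]
The blocks in $W_m$ have total dimension at most $P_m$. By \eqref{eq:small} and \eqref{eq:gamma}, every state $\omega'$ of the first $m-w$ compressed blocks therefore satisfies
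\[
\Tr M^{(m)}(\omega'\otimes B_{W_m})\le P_m(P_m+1)e^{-y_m}\le\dD .
\]
If $\nu\le T$ lies in block $t$, then $t\le T$, and the first $m=t+w$ blocks are in a state of this form. Together with Theorem~\ref{thm:FA}, this shows that the constraints hold with $d=(w+1)\ell_{T+w}$.

Put $x=\log(T/\dF)$ and $y=\log(1/\dD)$. For a constant $C_w$ depending only on $(\rho,\sigma,w)$,
\[
d\le\Big(1+\frac1w\Big)\Lwc(x+\theta,y+\theta)+w+1,\qquad \theta=\frac{x+y}w+C_w .
\]
If $x+y<wC_w$, this is bounded by a constant. Otherwise $\theta\le2(x+y)/w$. Since $\Lwc$ is continuous, homogeneous and positive away from the origin, the first term is then at most $(1+\eta)\Lwc(x,y)$ for all $(x,y)$ once $w$ is large.
\end{proof}

\section{Asymptotic Information-Theoretic Lower Bound on the Latency}\label{sec:low}

We now let $T\to\infty$ with
\begin{equation}\label{eq:regime}
\dF=T^{-a+o(1)},\qquad\dD=T^{-b+o(1)},\qquad\limsup\,(\dF+\dD)<1,
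\end{equation}
where $a,b\ge0$. Fixed levels correspond to $a=b=0$. The detector is allowed to know $T$.

\begin{theorem}[Lower Bound for High Probability Latency]\label{thm:low}
Under \eqref{eq:regime},
\[
\liminf_{T\to\infty}\frac{d^*_{\mathrm{wc}}}{\log T}\ge\Lwc(1+a,b),\qquad\liminf_{T\to\infty}\frac{d^*_{\mathrm{av}}}{\log T}\ge\Lav(1+a,b).
\]
\end{theorem}

The proof follows one off-diagonal matrix element of the survival operator. That element must fall from a constant to nearly zero by the deadline. The deadlines of \emph{earlier} candidate change-points limit how fast it can fall.

\begin{proof}
Put $x=1+a$ and $y=b$. We begin with the worst-case latency and $b>0$. Let $L=\Lwc(x,y)$, and fix $\eta\in(0,1/2)$. Suppose that, for arbitrarily large $T$, some detector satisfies the constraints in \eqref{eq:QCD} with $d\le(1-2\eta)L\log T$. Fix a large block length $\ell$, independent of $T$. In this proof, set $w=\lceil(1-2\eta)L\log T/\ell\rceil$ and $W_n=(n-w,n]$.

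\emph{Step 1: a path.} To a single letter, and to an ordered pair of letters, associate respectively the vectors
\[
(g,\ f,\ f+c,\ g+c)\qquad\text{and}\qquad(g,\ f+f',\ f+c,\ g'+c+c'),
\]
where primes refer to the second letter of the pair. Let $(p,q,r,s)$ be a positive probability vector. By \eqref{eq:letters} and \eqref{eq:L}, its smallest inner product with one of these vectors is at most
\[
\ell\Psi(p,q,r,s)+6\log N\le\frac\ell L(py+qx+rx+sy)+6\log N.
\]
The resulting bound extends to all probability vectors by continuity. Since $\log N=o(\ell)$, the minimax theorem shows that, for large $\ell$, some convex combination of the vectors is at most $(1+\eta)(\ell/L)(y,x,x,y)$ in every coordinate.

Choose $w$ items (single letters or pairs) in these proportions, up to bounded rounding errors, and let $K$ be the number of pairs. Place the letters of the $t$-th pair on blocks $t$ and $t+w$. Place the single letters on blocks $K+1,\dots,w$. Let $X=(1-\eta)x\log T$ and $Y=(1-\eta)y\log T$. For large $T$, the resulting path on $[1,w+K]$ satisfies
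\begin{equation}\label{eq:four}
\begin{aligned}
g(W_w)&\le Y,&\qquad f([1,w+K])&\le X,\\
(f+c)(W_w)&\le X,&g(W_{w+K})+c([1,w+K])&\le Y.
\end{aligned}
\end{equation}
Define $Q(n)=(f+c)([1,n])+g(W_n)$ for $w\le n\le w+K$. By \eqref{eq:four}, $Q\le X+Y$ at both endpoints. The increment $Q(w+t)-Q(w+t-1)$ depends only on the $t$-th pair. Order the pairs so that these increments are nondecreasing. Then $Q$ is convex, and
\begin{equation}\label{eq:Q}
Q(n)\le X+Y\qquad\text{for }w\le n\le w+K.
\end{equation}

\emph{Step 2: a window with few false alarms.} Among disjoint intervals of length $2w\ell$ in $[1,T-1]$, there is an interval $(t_0,t_0+2w\ell]$ with
\[
\Pr_\infty(t_0<\tau\le t_0+2w\ell)\le\epsilon:=\frac{\dF}{\lfloor(T-1)/(2w\ell)\rfloor}=T^{-x+o(1)}.
\]
Feed the detector $\rho^{\otimes t_0}$, followed by blocks produced by the recovery channel of Lemma~\ref{lem:block}. For $0\le n\le2w$, let $E_n$ be the operator on $n$ compressed blocks that represents the event $\{\tau>t_0+n\ell\}$. Let $\Delta_n=E_{n-1}\otimes I-E_n$. Then $E_0\ge1-\dF$ and $0\le\Delta_n\le E_{n-1}\otimes I\le I$. Moreover,
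\[
\Tr\Delta_nA^{\otimes n}\le\epsilon,\qquad \Tr E_n(\omega\otimes B^{\otimes w})\le\dD\quad\text{for all $n\ge w$ and all }\omega .
\]
The second bound is the delay constraint at $\nu=t_0+(n-w)\ell+1$, which applies because $d\le w\ell$ and $\nu\le T-w\ell$.

Let $u^n$ and $v^n$ be the products of the eigenvectors on the first $n$ blocks of the path. Each letter satisfies
\begin{equation}\label{eq:dom}
|u\rangle\langle u|\le e^fA,\qquad|v\rangle\langle v|\le e^gB,\qquad|\langle u|v\rangle|^2=e^{-c}.
\end{equation}
Taking $\omega=|v^{n-w}\rangle\langle v^{n-w}|$, we obtain
\begin{equation}\label{eq:diag}
\langle u^n|\Delta_n|u^n\rangle\le\epsilon\,e^{f([1,n])}\quad(n\ge1),\qquad\langle v^n|E_n|v^n\rangle\le\dD\,e^{g(W_n)}\quad(n\ge w).
\end{equation}

\emph{Step 3: telescoping.} Let $\mu_n=\langle u^n|E_n|v^n\rangle/\langle u^n|v^n\rangle$, so that $\mu_0=E_0$. Then
\begin{align*}
|\mu_{n-1}-\mu_n|^2&=e^{c([1,n])}\,|\langle u^n|\Delta_n|v^n\rangle|^2\\
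&\overset{(a)}{\le}\epsilon\,e^{(f+c)([1,n])}\,\langle v^{n-1}|E_{n-1}|v^{n-1}\rangle\\
&\overset{(b)}{\le}\begin{cases}\epsilon\,e^X,&1\le n\le w,\\ \epsilon\,\dD\,e^{X+Y+O(1)},&w<n\le w+K.\end{cases}
\end{align*}
Step $(a)$ uses the Cauchy--Schwarz inequality, \eqref{eq:diag}, and $\Delta_n\le E_{n-1}\otimes I$. Step $(b)$ uses \eqref{eq:four} for $n\le w$. For $n>w$ it uses \eqref{eq:diag} and \eqref{eq:Q} at $n-1$, and the fact that the costs of one letter are bounded independently of $T$. In the same way,
\[
|\mu_{w+K}|^2\le\dD\,e^{g(W_{w+K})+c([1,w+K])}\le\dD\,e^Y .
\]
Each of these $O(\log T)$ bounds is at most a fixed negative power of $T$. Hence $\mu_0\to0$, which contradicts $\mu_0\ge1-\dF$. Letting $\eta\to0$ proves the first claim for $b>0$.

\emph{Step 4: the averaged latency.} Repeat the argument with $L=\Lav(x,y)$ and one change. As the first member of every pair, use the vector $u=v=u_*$ of Lemma~\ref{lem:block}. It satisfies \eqref{eq:dom} with $f=\log2N$, $g=\ell\hat D+o(\ell)$ and $c=0$. In Step 1, this replaces $\ell\psi(q+r,p,r+s)$ by $\ell p\hat D+o(\ell)$, as required. The only states $\omega$ used in Step 2 are now
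\[
|u_*\rangle\langle u_*|^{\otimes(n-w)}\le(2N)^wA^{\otimes(n-w)}.
\]
The averaged constraint therefore gives \eqref{eq:diag} with $(2N)^w\dD$ in place of $\dD$. If $\ell$ is large, then $(2N)^w\le T^{\eta y/2}$ for large $T$, and Step 3 gives the same contradiction.

\emph{Step 5: the case $b=0$.} Letting $p,r\to0$ and then $q\to0$ in \eqref{eq:L}, Lemma~\ref{lem:psi} gives $\Lwc(x,0)\le x/D(\sigma\|\rho)$. Feasibility is monotone in $d$, so it suffices to rule out $d=\lfloor(1-\eta)x\log T/D(\sigma\|\rho)\rfloor$ for the averaged problem. If this $d$ is feasible, then for some $\nu\le T-d$ the event $\{\nu\le\tau<\nu+d\}$ has probability at most $T^{-x+o(1)}$ under $\Pr_\infty$. Its probability under $\Pr_\nu$ is at least $1-\dF-\dD$. This event is a test on $d$ copies, and it contradicts the strong converse \cite{ON}: for fixed $\theta>0$, tests that accept $\rho^{\otimes d}$ with probability at most $e^{-d(D(\sigma\|\rho)+\theta)}$ accept $\sigma^{\otimes d}$ with vanishing probability.
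\end{proof}

Combining Theorems~\ref{thm:up} and~\ref{thm:low} gives the main result.

\begin{corollary}[Exact First-Order Latency]\label{cor:main}
Under \eqref{eq:regime},
\[
d^*_{\mathrm{wc}}(T,\dF,\dD)=\big(\Lwc(1+a,b)+o(1)\big)\log T .
\]
For every $\eta>0$, a detector that does not know $T$ is asymptotically within a factor $1+\eta$ of this value. Every limit point of $d^*_{\mathrm{av}}/\log T$ lies between $\Lav(1+a,b)$ and $\Lwc(1+a,b)$.
\end{corollary}

\section{Comparison with a Single Test and with Block Measurements}\label{sec:comp}

Let $x=1+a$ and $y=b>0$. We compare the latency with
\begin{gather*}
\LH=\inf_{\alpha,\beta>0}\frac{\alpha x+\beta y}{\psi(\alpha,\beta,\alpha+\beta)},\qquad
\Lblk=\inf_{\alpha,\beta>0}\frac{\alpha x+\beta y}{\psi(\alpha,\beta,\max\{\alpha,\beta\})},\\
\Lsw=\inf_{\alpha,\beta>0}\frac{\alpha x+\beta y}{\psi(\alpha,\beta,\beta)} .
\end{gather*}
By the quantum Hoeffding bound \cite{Hayashi07,Nagaoka,ANSV}, a single test with error probabilities $\dF/T$ and $\dD$ requires $(\LH+o(1))\log T$ copies. The quantity $\Lsw\ge\Lblk$ involves only the sandwiched R\'enyi divergence of $\sigma$ from $\rho$.

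The quantity $\Lblk$ limits detectors that, like the one in \cite{FHC}, apply a fixed finite-outcome measurement to blocks of $\ell$ systems and then proceed classically. Indeed, $\psi(\alpha,\beta,\max\{\alpha,\beta\})$ is a multiple of a sandwiched divergence of order at least $1/2$, so it does not increase under measurement \cite{FL}. For the classical stream of outcomes, $\psi$ does not depend on $z$ and is at most $\ell\psi(\alpha,\beta,\max\{\alpha,\beta\})$. Theorem~\ref{thm:low}, applied to that stream, shows that such detectors have averaged latency at least $(\Lblk-o(1))\log T$.

\begin{theorem}[The Cost of Noncommutativity]\label{thm:comp}
For all $x,y>0$,
\[
\LH\le\Lav\le\Lwc\le\Lblk\le\tfrac32\LH .
\]
Moreover:
\begin{enumerate}
\item If $\rho\sigma=\sigma\rho$, then $\LH=\Lblk$. If $\rho\sigma\ne\sigma\rho$, then $\LH<\Lav$.
\item If $x+y\ge\hat D\,\Lsw$, then $\Lav=\Lwc=\Lblk=\Lsw$.
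\item If $\rho\sigma\ne\sigma\rho$, some unitary exchanges $\rho$ and $\sigma$, and $x\ge y$, then $\Lwc<\Lblk$.
\item For $x\ge y$, there is a sequence of qubit pairs along which
\[
\LH:\Lav:\Lwc:\Lblk\ \longrightarrow\ (x^2+y^2):(x^2+2y^2):(x^2+2y^2):(x^2+xy+y^2).
\]
In particular, the case $x=y$ shows that $3/2$ is the best constant for both latencies.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:psi} throughout. Monotonicity in $z$ gives $\LH\le\Lav$, and $\Lav\le\Lwc$ was noted in Section~\ref{sec:form}. The denominator $\Psi$ tends to $\psi(q,s,s)$ as $p,r\to0$, and to $\psi(r,p,r)$ as $q,s\to0$. Hence $\Lwc\le\Lblk$.

Given $(\alpha,\beta)$, insert $(\alpha+\beta,\beta)$ and $(\alpha,\alpha+\beta)$ in the definition of $\Lblk$. Both denominators are at least $\psi(\alpha,\beta,\alpha+\beta)$. The smaller numerator exceeds $\alpha x+\beta y$ by
\[
\min\{\beta x,\alpha y\}\le\sqrt{\alpha x\cdot\beta y}\le\tfrac12(\alpha x+\beta y).
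\]
Thus $\Lblk\le\frac32\LH$.

\emph{Part 1.} In the commuting case, $\psi$ does not depend on $z$. Otherwise, normalize $p+q+r+s=1$ in $\Lav$, and put $\alpha=q+r$, $\beta=1-\alpha$ and $z=r+s$. The numerator is at least $\min\{x,y\}$. Since $1-z=p+q$, the denominator is at most $\max\{\hat D,D(\sigma\|\rho)\}\cdot\min\{\alpha,\beta,1-z\}$. So for some $\theta>0$ the infimum can be restricted to $\alpha,\beta,1-z\ge\theta$. Consequently
\[
\Lav\ge\min_{\theta\le\alpha\le1-\theta}\frac{\alpha x+\beta y}{\psi(\alpha,\beta,1-\theta)}>\LH,
\]
because the minimum is attained and $\psi$ is strictly increasing in $z$.

\emph{Part 2.} By definition, $\psi(\alpha,\beta,\beta)\le(\alpha x+\beta y)/\Lsw$. If $r\le p$, the first term in the denominator of $\Lav$ is at most $\psi(q+r,p+s,p+s)$. If $r>p$, the second term is at most $(p(x+y)+qx+sy)/\Lsw$. In both cases, the denominator is at most $((q+r)x+(p+s)y)/\Lsw$. Hence $\Lav\ge\Lsw\ge\Lblk$.

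\emph{Part 3.} Here $\psi$ is symmetric in $(\alpha,\beta)$, and $D:=D(\rho\|\sigma)=D(\sigma\|\rho)$. Since $x\ge y$, the infimum in $\Lblk$ can be restricted to $\alpha\le\beta$, so $\Lblk=\Lsw$. The ratio defining $\Lsw$ diverges as $\alpha/\beta$ tends to $0$ or $\infty$. It therefore has a minimizer $\alpha,\beta>0$, which we scale so that $\psi(\alpha,\beta,\beta)=1$. At this point, the gradient of $(\alpha,\beta)\mapsto\psi(\alpha,\beta,\beta)$ is $(x,y)/\Lsw$.

Strict monotonicity in $z$ gives $1<\psi(\alpha,\beta,2\beta)\le D\min\{\alpha,\beta\}$. Hence $x+y<D(\alpha x+\beta y)=D\Lsw$. Choose $\theta>1$ with $\theta x+y<D\Lsw$, and take
\[
(p,q,r,s)=(t,\ \alpha-\theta t,\ \theta t,\ \beta-t)
\]
in \eqref{eq:L}. The numerator equals $\Lsw$. The two terms in the denominator are
\[
\psi(\alpha,\beta,\beta+(\theta-1)t)\qquad\text{and}\qquad1+t\Big(D-\frac{\theta x+y}{\Lsw}\Big)+o(t).
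\]
Both exceed $1$ for small $t>0$, so $\Lwc<\Lsw$.

\emph{Part 4.} Let the smaller eigenvalues of $\rho$ and $\sigma$ be $e^{-\Lambda/x}$ and $e^{-\Lambda/y}$. Let their leading eigenvectors have squared overlap $e^{-\Lambda/(x+y)}$, and let $\Lambda\to\infty$. For $\ell=1$, the scaled costs $(f,g,c)/\Lambda$ of the four letters tend to
\[
(1/x,0,0),\qquad(0,1/y,0),\qquad(0,0,1/(x+y)),
\]
and the sum of these three vectors. By \eqref{eq:letters}, uniformly on bounded sets,
\[
\psi(\alpha,\beta,z)/\Lambda\to\min\{\alpha/x,\ \beta/y,\ z/(x+y)\}.
\]
Also, $\hat D\le\log\|\sigma^{-1}\|_\infty=\Lambda/y$. On the unit simplex all numerators are at least $y$, so we may pass to the limit in the reciprocals of the infima. We scale the limiting denominators to be at least $1$.

For $\LH$, the constraints become $\alpha\ge x$ and $\beta\ge y$, so $\Lambda\LH\to x^2+y^2$. For $\Lblk$, we also need $\max\{\alpha,\beta\}\ge x+y$, so $\Lambda\Lblk\to x^2+xy+y^2$. For $\Lav$, the constraints imply $q+r\ge x$, $r+s\ge x+y$ and $p/y+q/x\ge1$. The last of these gives $p+q\ge y$. The numerator is then
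\[
y(p+q+r+s)+(x-y)(q+r)\ge y(x+2y)+(x-y)x=x^2+2y^2 .
\]
For $\Lwc$, the same value is approached as $(p,q,r,s)\to(y,0,x,y)$. Since $\Lav\le\Lwc$, both $\Lambda\Lav$ and $\Lambda\Lwc$ tend to $x^2+2y^2$.
\end{proof}

Part 2 determines the averaged latency on a set of parameters with nonempty interior. Indeed, $\limsup_{y\to0}\Lsw\le x/D(\sigma\|\rho)$, so its condition holds for small $y/x$ whenever $D(\sigma\|\rho)>\hat D$. This is the case near every commuting pair with $D(\sigma\|\rho)>D(\rho\|\sigma)$. Part 3 covers all noncommuting qubit pairs of equal purity when $\dF=\dD$.

The following table evaluates the limits in Part 4, in units of $\Lambda^{-1}\log T$. The middle column applies to both latencies.

\begin{center}
\begin{tabular}{lccc}
\hline
Error levels & Single test & Optimal latency & Bound for block measurements\\
\hline
$\dF$ fixed, $\dD=1/T$ & 2 & 3 & 3\\
$\dF=\dD=1/T$ & 5 & 6 & 7\\
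$\dF=1/T^2$, $\dD=1/T$ & 10 & 11 & 13\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:con}

We determined the first-order worst-case latency of finite horizon QCD for every pair of full-rank quantum states. Knowing the horizon does not affect it. When $\dD$ decays polynomially, noncommutativity always does: the latency exceeds the sample size of a single test by a factor in $(1,3/2]$, under either treatment of the pre-change history.

Two questions remain open. The exact averaged latency is not determined here when $\Lav<\Lwc$. In addition, our realization of the resolvent detector stores the entire past, and we do not know how much quantum memory and computation an optimal detector requires.

\begin{thebibliography}{99}
\bibitem{TNB} A. G. Tartakovsky, I. V. Nikiforov, and M. Basseville, \emph{Sequential Analysis: Hypothesis Testing and Changepoint Detection}. CRC Press, 2014.
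\bibitem{Lorden} G. Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol. 42, 1971.
\bibitem{HV24} Y.-H. Huang and V. V. Veeravalli, ``High probability latency quickest change detection over a finite horizon,'' in \emph{Proc. IEEE ISIT}, 2024.
\bibitem{HV25} Y.-H. Huang and V. V. Veeravalli, ``Finite-horizon quickest change detection balancing latency with false alarm probability,'' arXiv:2511.12803, 2025.
\bibitem{FHC} M. Fanizza, C. Hirche, and J. Calsamiglia, ``Ultimate limits for quickest quantum change-point detection,'' \emph{Phys. Rev. Lett.}, vol. 131, 2023.
\bibitem{Grootveld} A. Grootveld, H. Yang, N. Sriranga, B. Chen, V. Gandikota, and J. Pollack, ``Asymptotically optimal quantum universal quickest change detection,'' arXiv:2602.02950, 2026.
\bibitem{BR} S. Bhattacharyya and A. Ramdas, ``Optimal distribution-free sequential change detection with conformal martingales,'' arXiv:2609.27179, 2026.
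\bibitem{Sentis} G. Sent\'is, E. Bagan, J. Calsamiglia, G. Chiribella, and R. Mu\~noz-Tapia, ``Quantum change point,'' \emph{Phys. Rev. Lett.}, vol. 117, 2016.
\bibitem{Hayashi07} M. Hayashi, ``Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding,'' \emph{Phys. Rev. A}, vol. 76, 2007.
\bibitem{Nagaoka} H. Nagaoka, ``The converse part of the theorem for quantum Hoeffding bound,'' arXiv:quant-ph/0611289, 2006.
\bibitem{ANSV} K. M. R. Audenaert, M. Nussbaum, A. Szko{\l}a, and F. Verstraete, ``Asymptotic error rates in quantum hypothesis testing,'' \emph{Commun. Math. Phys.}, vol. 279, 2008.
\bibitem{MSW} M. Mosonyi, Z. Szil\'agyi, and M. Weiner, ``On the error exponents of binary state discrimination with composite hypotheses,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{HF} M. Hayashi and K. Fang, ``Operational interpretation of the reverse sandwiched R\'enyi divergences in composite quantum hypothesis testing,'' arXiv:2605.02203, 2026.
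\bibitem{AD} K. M. R. Audenaert and N. Datta, ``$\alpha$-$z$-R\'enyi relative entropies,'' \emph{J. Math. Phys.}, vol. 56, 2015.
\bibitem{VTH} F. Verhagen, M. Tomamichel, and E. Haapasalo, ``Conditions for large-sample majorization of pairs of flat states in terms of $\alpha$-$z$ relative entropies,'' arXiv:2507.07520, 2025.
\bibitem{Hayashi01} M. Hayashi, ``Asymptotics of quantum relative entropy from a representation theoretical viewpoint,'' \emph{J. Phys. A}, vol. 34, 2001.
\bibitem{NS} M. Nussbaum and A. Szko{\l}a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' \emph{Ann. Statist.}, vol. 37, 2009.
\bibitem{AndersonDuffin} W. N. Anderson and R. J. Duffin, ``Series and parallel addition of matrices,'' \emph{J. Math. Anal. Appl.}, vol. 26, 1969.
\bibitem{Kosaki} H. Kosaki, ``Relative entropy of states: a variational expression,'' \emph{J. Operator Theory}, vol. 16, 1986.
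\bibitem{Lai} T. L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{HP} F. Hiai and D. Petz, ``The proper formula for relative entropy and its asymptotics in quantum probability,'' \emph{Commun. Math. Phys.}, vol. 143, 1991.
\bibitem{ON} T. Ogawa and H. Nagaoka, ``Strong converse and Stein's lemma in quantum hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{FL} R. L. Frank and E. H. Lieb, ``Monotonicity of a relative R\'enyi entropy,'' \emph{J. Math. Phys.}, vol. 54, 2013.
\bibitem{Hiai} F. Hiai, ``Equality cases in matrix norm inequalities of Golden--Thompson type,'' \emph{Linear Multilinear Algebra}, vol. 36, 1994.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

\begin{lemma}\label{lem:block}
For each $\ell$ there are positive definite states $A,B$ in dimension $N\le(\ell+1)^{k^2}$, a compression channel taking $(\rho^{\otimes\ell},\sigma^{\otimes\ell})$ to $(A,B)$, and a recovery channel taking them back, such that \eqref{eq:letters} holds. For large $\ell$ there is also a unit vector $u_*$ with
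\[
|u_*\rangle\langle u_*|\le2NA\qquad\text{and}\qquad|u_*\rangle\langle u_*|\le e^{\ell\hat D+o(\ell)}B .
\]
\end{lemma}

\begin{proof}
Schur--Weyl duality gives $(\mathbb C^k)^{\otimes\ell}=\bigoplus_\lambda V_\lambda\otimes\mathbb C^{d_\lambda}$, with $G^{\otimes\ell}=\bigoplus_\lambda\pi_\lambda(G)\otimes I$ for every matrix $G$. There are at most $(\ell+1)^k$ labels $\lambda$, and $\dim V_\lambda\le(\ell+1)^{k(k-1)/2}$. Compression measures $\lambda$ and discards $\mathbb C^{d_\lambda}$. Recovery measures $\lambda$ and appends the maximally mixed state on $\mathbb C^{d_\lambda}$. Thus $A=\bigoplus_\lambda d_\lambda\pi_\lambda(\rho)$ and $B=\bigoplus_\lambda d_\lambda\pi_\lambda(\sigma)$.

To prove \eqref{eq:letters}, we may assume by homogeneity that $\alpha+\beta=1$. Put $G=\rho^{\alpha/(2z)}\sigma^{\beta/(2z)}$ and
\[
H=A^{\alpha/(2z)}B^{\beta/(2z)}=\bigoplus_\lambda d_\lambda^{1/(2z)}\pi_\lambda(G).
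\]
Then
\[
\Tr|H|^{2z}=\sum_\lambda d_\lambda\Tr|\pi_\lambda(G)|^{2z}=(\Tr|G|^{2z})^\ell=e^{-\ell\psi(\alpha,\beta,z)} .
\]
The entries $H_{ij}=\langle u_i|H|v_j\rangle$ satisfy $|H_{ij}|^{2z}=e^{-\alpha f-\beta g-zc}$ on letters, and vanish otherwise. Since $\max|H_{ij}|\le\|H\|_\infty\le N\max|H_{ij}|$, we have
\[
\max|H_{ij}|^{2z}\le\Tr|H|^{2z}\le N^{1+2z}\max|H_{ij}|^{2z},
\]
which is \eqref{eq:letters}.

Finally, let $\theta=\ell\hat D+\ell^{2/3}$. Let $\Pi$ be the spectral projector of $(\rho^{1/2}\sigma^{-1}\rho^{1/2})^{\otimes\ell}$ for the eigenvalues at most $e^\theta$. Then $\Pi\le e^\theta(\rho^{-1/2}\sigma\rho^{-1/2})^{\otimes\ell}$. Hence $\rho'=(\rho^{\otimes\ell})^{1/2}\Pi(\rho^{\otimes\ell})^{1/2}$ satisfies $\rho'\le\rho^{\otimes\ell}$ and $\rho'\le e^\theta\sigma^{\otimes\ell}$. By Chebyshev's inequality, $\Tr\rho'\ge1/2$ for large $\ell$. The compression of $\rho'$ is then bounded above by $A$ and by $e^\theta B$, and it has an eigenvalue of at least $1/(2N)$. Take $u_*$ to be a corresponding eigenvector.
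\end{proof}

\section{Proof of Lemma~\ref{lem:psi}}\label{app:psi}

\begin{lemma}\label{lem:psi}
The function $\psi$ is smooth, homogeneous of degree one, concave, and nondecreasing in each argument. It vanishes if $\alpha\beta=0$ and is positive otherwise. It satisfies
\begin{gather*}
\partial_\beta\psi(\alpha,0,z)=D(\rho\|\sigma),\qquad\partial_\alpha\psi(0,\beta,z)=D(\sigma\|\rho),\\
\psi(\alpha,\beta,z)\le\min\{\alpha D(\sigma\|\rho),\ \beta D(\rho\|\sigma)\}.
\end{gather*}
If $\rho$ and $\sigma$ commute, then $\psi$ does not depend on $z$. Otherwise it is strictly increasing in $z$ for $\alpha,\beta>0$.
\end{lemma}

\begin{proof}
Smoothness, homogeneity, the values at $\alpha\beta=0$, and the commuting case follow directly from \eqref{eq:psi}. By \eqref{eq:letters}, $\psi$ is a pointwise limit of minima of linear functions with nonnegative coefficients. It is therefore concave and nondecreasing. Since $\rho\neq\sigma$, we have $\psi(1,1,1)=-2\log\Tr|\rho^{1/2}\sigma^{1/2}|>0$. Positivity then follows from $\psi(\alpha,\beta,z)\ge\min\{\alpha,\beta,z\}\,\psi(1,1,1)$.

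For the derivative, take $\alpha=1$ by homogeneity, and let $G(\beta)=\rho^{1/(2z)}\sigma^{\beta/z}\rho^{1/(2z)}$. At $\beta=0$,
\[
\frac{d}{d\beta}\Tr G^{z/(1+\beta)}=z\Tr G^{z-1}G'-z\Tr G^z\log G=\Tr\rho\log\sigma-\Tr\rho\log\rho .
\]
This gives the first derivative formula. The second follows because \eqref{eq:psi} is unchanged when $(\rho,\alpha)$ and $(\sigma,\beta)$ are exchanged. Concavity then gives the upper bound.

For noncommuting positive definite matrices $G_1$ and $G_2$, the function $t\mapsto\Tr(G_1^{t/2}G_2^tG_1^{t/2})^{1/t}$ is strictly increasing on $(0,\infty)$. This is the equality case of the Araki--Lieb--Thirring inequality \cite{Hiai}. Applying it with $G_1=\rho^{\alpha/(\alpha+\beta)}$, $G_2=\sigma^{\beta/(\alpha+\beta)}$ and $t=(\alpha+\beta)/z$ proves the last claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:marks}}\label{app:marks}

\begin{lemma}\label{lem:marks}
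In the setting of Section~\ref{sec:det}, let $m\ge w$. Every path with $\kappa_m=1$ satisfies \eqref{eq:A} and \eqref{eq:B}.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:A} fails. Then $m$ is urgent and $c(J_m)<y_m$. Since $m$ is unmarked, we also have $f(J_m)<x_m$. Let $\mathcal U$ be the set of urgent indices $n$ with $m-R+w\le n\le m$. Every $n\in\mathcal U$ has $W_n\subseteq J_m$. We claim that
\begin{equation}\label{eq:claim}
(f+c)(W_n)>x_m\qquad\forall\,n\in\mathcal U .
\end{equation}
If this failed for some $n\in\mathcal U$, we would have the four inequalities
\begin{align*}
g(W_n)&\le y_m,& f(W_n\cup W_m)&\le x_m,\\
(f+c)(W_n)&\le x_m,& g(W_m)+c(W_n\cup W_m)&\le y_m .
\end{align*}
Add them with positive weights $p,q$ (first row) and $r,s$ (second row). The costs $(f,g,c)$ of a block receive the weights
\[
\begin{cases}
(q+r,\ p+s,\ r+s)&\text{on }W_n\cap W_m,\\
(q+r,\ p,\ r+s)&\text{on }W_n\setminus W_m,\\
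(q,\ s,\ s)&\text{on }W_m\setminus W_n .
\end{cases}
\]
Each of the last two sets has $w-|W_n\cap W_m|$ blocks. With $\ell=\min_{t\in J_m}\ell_t$, the lower bound in \eqref{eq:letters} gives
\[
w\ell\,\Psi(p,q,r,s)\le(q+r)x_m+(p+s)y_m .
\]
Taking the infimum over the weights gives $w\ell\le\Lwc(x_m,y_m)$. However, every $t\in J_m$ has $t+R>m$, so $w\ell_t>\Lwc(x_m,y_m)$ by the choice of block lengths. This contradiction proves \eqref{eq:claim}.

Each $n\in\mathcal U$ is unmarked and has $(f+c)(W_n)>x_m\ge x_n$. By (M2), there is an urgent index in $(n-w,n)$. Starting from $m$ and repeating this step, we obtain a decreasing sequence of urgent indices with gaps smaller than $w$, which eventually falls below $m-R+w$. Since $R=2w(w+2)$, the set $\mathcal U$ meets each of the intervals
\[
(m-2iw-w,\ m-2iw],\qquad i=0,\dots,w+1 .
\]
This yields $w+2$ disjoint windows in $J_m$ that satisfy \eqref{eq:claim}. Hence
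\[
(w+2)x_m<(f+c)(J_m)<x_m+y_m\le(w+2)x_m,
\]
where the last step uses $y_m\le(w+1)h_m\le(w+1)x_m$. This contradiction proves \eqref{eq:A}.

To prove \eqref{eq:B}, let $n$ be marked, so that $n\notin J_m$. If (M1) holds, add it to \eqref{eq:A}. If (M2) holds and $W_n\cap J_m=\emptyset$, add $(f+c)(W_n)\ge x_n$ to \eqref{eq:A}; no cost is counted twice. If (M2) holds and $W_n$ meets $J_m$, then $n-w<m<n$, so $m$ is not urgent. In that case, add $(f+c)(W_n)\ge x_n$ to $g(W_m)\ge y_m$.
\end{proof}

\end{document}
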